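# Interference between the ℓ₁ and Trace Norm Penalties with Applications to Sparse and Low Rank Regularization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The elementwise $\ell_1$ norm and the *trace norm* are the standard convex penalties for sparsity and for low rank. When a matrix is thought to have both properties, the two are commonly imposed together. This was proposed in [16] for covariance estimation, graph denoising and link prediction. It is also the main application of the *hybrid conditional gradient - smoothing* algorithm (HCGS) of Argyriou, Signoretto and Suykens [1], which handles the $\ell_1$ norm through its Moreau envelope and the trace norm through dominant singular vectors.

Both the model and the algorithm look at the penalties one at a time. In this paper we ask whether that is enough: *if each penalty alone leaves a matrix almost unchanged, must the two together do so as well?* We consider the problem
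$$E_{\lambda,\mu}(X)=\min_Y\left\{\tfrac12\|X-Y\|^2+\lambda\|Y\|_1+\mu\|Y\|_{tr}\right\},\tag{1.1}$$
where $\|\cdot\|$ is the Frobenius norm, and denote its minimizer by $P_{\lambda,\mu}(X)$. The Moreau envelope $E_{\lambda,\mu}(X)$ measures how much of $X$ is lost to regularization. For $\|X\|=1$, it is near $0$ when the minimizer is near $X$, and near $\frac12$ when the minimizer is near zero.

If $\lambda\ge\mu$, the $\ell_1$ penalty dominates and the answer is trivially positive. For $\lambda<\mu$, we show that it is negative in the strongest sense. There are explicit positive semidefinite matrices which each penalty almost preserves and which their sum almost erases.

We also determine how far either weight must be lowered to prevent this, when the other is kept. In Section 4 we prove that, for $\|X\|\le1$ and $\lambda\le\mu\le1$,
$$\max\left\{E_{\lambda\mu,\,\mu}(X),\ E_{\lambda,\,\sqrt{\lambda\mu}}(X)\right\}\le 65\left(E_{\lambda,0}(X)+E_{0,\mu}(X)\right)$$
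in every dimension. Thus it is safe to replace the $\ell_1$ weight by the *product* of the weights, or the trace norm weight by their *geometric mean*. Our main result is that both rules are optimal up to factors $\mu^{o(1)}$, along every curve $\lambda=\mu^s$ with $s>1$.

The upper bounds rest on a nonconvex statement, proved in Section 3. Suppose a matrix is close to rank $r$ and also close to having $m$ nonzero entries. Then, at fixed accuracy, it is close to a matrix with rank $\mathcal O(r)$ and $\mathcal O(rm)$ nonzero entries. It is also close to one with rank $\mathcal O(\sqrt{rm})$ and $m$ nonzero entries. These exponents turn out to be optimal too.

The closest earlier work is the oracle inequality of Richard, Savalle and Vayatis [16, Prop. 1]. It bounds the denoising error by a multiple of (1.1), and recovers the bounds for the single penalties at the two ends of a mixing parameter. In Section 5 we give signals for which the estimator is consistent at both ends and tends to zero for every fixed proper mixture. The known limitations of combined penalties [14, 10] are of a different kind. They concern exactly structured matrices, and show that the combination can fail to improve the order of the number of measurements needed.

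In abstract terms, our question is an instance of Peetre's problem on whether interpolation commutes with intersection; see [11]. A related obstruction was found recently by Collins [8], who used tensor powers to disprove the simultaneous smoothing conjecture of [9]. His constraints are on the spectra of overlapping quantum marginals. We are not aware of earlier bounds, in either direction, for the problem studied here.

## 2 Preliminaries from Convex Analysis

Matrices are real, except for the analytic families in Section 4.2. We write $\|\cdot\|_\infty$ for the largest modulus of an entry, $\|\cdot\|_{op}$ for the largest singular value and $\|\cdot\|_0$ for the number of nonzero entries. For a set of positions $\Omega$, the matrix $X_\Omega$ agrees with $X$ on $\Omega$ and vanishes elsewhere. Logarithms are natural.

Let $g_{\lambda,\mu}=\lambda\|\cdot\|_1+\mu\|\cdot\|_{tr}$, so that $P_{\lambda,\mu}$ is the proximity operator of $g_{\lambda,\mu}$. By the subdifferential calculus [2, Ch. 16], $P=P_{\lambda,\mu}(X)$ if and only if
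$$X-P=U+V,\quad \|U\|_\infty\le\lambda,\quad\|V\|_{op}\le\mu,\quad\langle X-P,P\rangle=g_{\lambda,\mu}(P)\tag{2.1}$$
for some $U,V$.

**Lemma 2.1.** *Let $P=P_{\lambda,\mu}(X)$. Then $E_{\lambda,\mu}(X)=\frac12(\|X\|^2-\|P\|^2)$, and $\|P\|$ is the smallest $t\ge0$ such that*
$$\langle X,Y\rangle\le t\|Y\|+g_{\lambda,\mu}(Y)\qquad\text{for every }Y.\tag{2.2}$$
*In particular, $\|P\|$ is nonincreasing and $E_{\lambda,\mu}(X)$ is nondecreasing in each weight.*

*Proof.* The formula for $E_{\lambda,\mu}$ follows from the last condition in (2.1). The other conditions give $\langle X-P,Y\rangle\le g_{\lambda,\mu}(Y)$, so (2.2) holds with $t=\|P\|$. Taking $Y=P$ shows that no smaller $t$ works. ∎

**Lemma 2.2.** *For positive integers $k,l$, let $K_{k,l}=(k\sqrt l)^{-1}I_l\otimes J_k$, where $J_k$ is the $k\times k$ matrix of ones. The values $E_{\lambda,\mu}(X)$ and $\|P_{\lambda,\mu}(X)\|$ are unchanged by the substitution*
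$$(X,\lambda,\mu)\mapsto\left(X\otimes K_{k,l},\ \frac{\lambda}{k\sqrt l},\ \frac{\mu}{\sqrt l}\right).$$
*They are also unchanged when zero rows and columns are appended to $X$.*

*Proof.* The matrix $K=K_{k,l}$ satisfies $\|K\|=1$, $\|K\|_1=\|K\|_\infty^{-1}=k\sqrt l$ and $\|K\|_{tr}=\|K\|_{op}^{-1}=\sqrt l$. All five norms are multiplicative under Kronecker products. Hence $P\otimes K$, $U\otimes K$, $V\otimes K$ satisfy (2.1) for the new data. Appending zeros to $P,U,V$ also preserves (2.1). ∎

The operators $P_{\lambda,0}$ and $P_{0,\mu}$ are soft thresholding of the entries and of the singular values, respectively [5]. Therefore
$$E_{\lambda,0}(X)=\sum_{i,j}\phi_\lambda(|X_{ij}|),\qquad E_{0,\mu}(X)=\sum_i\phi_\mu(\sigma_i(X)),\tag{2.3}$$
where $\phi_\lambda(t)=t^2/2$ for $t\le\lambda$ and $\phi_\lambda(t)=\lambda t-\lambda^2/2$ for $t>\lambda$. Since $\phi_\lambda(t)>\lambda^2/2$ for $t>\lambda$, we have
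$$\|P_{\lambda,0}(X)\|_0\le\frac{2E_{\lambda,0}(X)}{\lambda^2},\qquad\operatorname{rank}P_{0,\mu}(X)\le\frac{2E_{0,\mu}(X)}{\mu^2}.\tag{2.4}$$
Moreover, $\phi_\mu(t)$ lies between $\frac12\min\{t^2,\mu t\}$ and $\min\{t^2,\mu t\}$, while $\log(1+x^2)\le\min\{x^2,x\}$ for $x\geq 0$. Hence
$$\tfrac12\mu^2\log(1+t^2/\mu^2)\le\phi_\mu(t)\le\mu^pt^{2-p}\qquad\text{for every }p\in[0,1].\tag{2.5}$$
Finally, pairing $Y=L+(Y-L)$ with the partial isometry in the polar decomposition of $Y$ gives
$$\|Y\|_{tr}\le\|L\|_{tr}+\sqrt{\operatorname{rank}Y}\,\|Y-L\|.\tag{2.6}$$

## 3 Simultaneous Sparse and Low Rank Approximation

In this section we merge a low rank matrix and a nearby sparse matrix into one matrix with both properties. Methods such as [3] produce low rank approximations whose outer *factors* are sparse. Here we need the approximating matrix itself to be sparse.

### 3.1 Nested Supports

**Definition 3.1.** A set of positions $\Omega$ is a *staircase* if its columns $\Omega_j=\{i:(i,j)\in\Omega\}$ are totally ordered by inclusion.

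We use the following reweighting lemma for leverage scores, due to Cohen, Lee, Musco, Musco, Peng and Sidford.

**Lemma 3.2** ([6, Lemma 1]). *Let $\mathcal V\subseteq\mathbb R^n$ be a subspace of dimension at most $r$ and let $t>0$. There is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $r/t$ of which differ from $1$, such that $(Wv)_i^2\le t\|Wv\|^2$ for every $v\in\mathcal V$ and every $i$.*

**Lemma 3.3.** *Suppose that $\operatorname{rank}L\le r$, $\|S\|_0\le m$ and $\|L-S\|\le\delta$. Then there is a staircase $\Omega$ with $|\Omega|\le8rm$ and $\|L-L_\Omega\|^2\le2\delta^2$.*

*Proof.* For a positive integer $k$, apply Lemma 3.2 to the column space $\mathcal V$ of $L$ with $t=1/(2k)$. Let $H_k=\{i:W_{ii}\ne1\}$, so that $|H_k|\le2rk$. If $v\in\mathcal V$ and $|I|\le k$, splitting the coordinates into $I$ and its complement gives
$$\|Wv\|^2\le\tfrac12\|Wv\|^2+\|v_{I^c}\|^2.$$
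Consequently,
$$\|v_{H_k^c}\|^2\le\|Wv\|^2\le2\|v_{I^c}\|^2.\tag{3.1}$$

Let $I_j$ be the support of column $j$ of $S$. If $I_j$ is empty, set $\Omega_j=\varnothing$. Otherwise let $k$ be the least power of two with $k\ge|I_j|$, and set $\Omega_j=H_1\cup H_2\cup H_4\cup\dots\cup H_k$. These sets are nested, and $|\Omega_j|\le4rk\le8r|I_j|$. Applying (3.1) to the columns of $L$ and summing, we find that $\|L-L_\Omega\|^2$ is at most twice the squared norm of $L$ outside the support of $S$. The latter is at most $\delta^2$. ∎

### 3.2 Reducing the Rank

Restriction to a staircase may increase the rank. However, if the columns are ordered so that the sets $\Omega_j$ increase, any column can be replaced by a combination of earlier ones without leaving $\Omega$. Algorithm 1 does this at random.

Sampling according to the current residual is familiar from online facility location [12] and online column selection [4], and a log-determinant potential is used in [7]. The role of this step in Section 4.1 is analogous to that of Pisier's interpolation theorem for triangular matrices [15].

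> **Algorithm 1.** Rank reduction on a staircase.
>
> **Input** $\nu>0$ and the columns $t_1,\dots,t_n$ of $T$, ordered so that $\Omega_1\subseteq\dots\subseteq\Omega_n$.
>
> Set $J\leftarrow\varnothing$. For $j=1,\dots,n$:
>
> (I) Let $y_j$ be the orthogonal projection of $t_j$ on $\operatorname{span}\{t_i:i\in J\}$.
>
> (II) Set $\rho_j\leftarrow\|t_j-y_j\|^2/\nu^2$.
>
> (III) With probability $\rho_j/(1+\rho_j)$, add $j$ to $J$ and reset $y_j\leftarrow t_j$.
>
> **Output** the matrix $Y$ with columns $y_1,\dots,y_n$.

**Lemma 3.4.** *Let $T$ be supported on a staircase $\Omega$ and let $\nu>0$. There is a matrix $Y$ supported on $\Omega$ such that*
$$\|T-Y\|^2+\nu^2\operatorname{rank}Y\le2\nu^2\sum_i\log\left(1+\sigma_i(T)^2/\nu^2\right).$$

*Proof.* The output of Algorithm 1 is supported on $\Omega$ and has rank $|J|$. Step $j$ contributes $\nu^2$ to the left hand side if $j$ is selected, and $\nu^2\rho_j$ otherwise. Its conditional expected contribution is thus $2\nu^2\rho_j/(1+\rho_j)\le2\nu^2\log(1+\rho_j)$.

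The final set $J$ determines all the $\rho_j$. Let $T_J$ be the submatrix of selected columns. By the Gram-Schmidt formula for a Gram determinant, $J$ occurs with probability
$$\frac{\prod_{j\in J}\rho_j}{\prod_{j=1}^n(1+\rho_j)}=\frac{\det(T_J^\top T_J/\nu^2)}{\prod_{j=1}^n(1+\rho_j)}.$$
It follows that
$$\mathbb E\prod_{j=1}^n(1+\rho_j)=\sum_J\det(T_J^\top T_J/\nu^2)=\det(I+T^\top T/\nu^2).$$
By Jensen's inequality the asserted bound holds in expectation, and hence for some outcome. ∎

**Theorem 3.5.** *Suppose that $\operatorname{rank}L\le r$, $\|S\|_0\le m$ and $\|L-S\|\le\delta$.*

*(a) If $r\ge1$, $\|L\|\le1$ and $0<\delta\le1$, there is a matrix $Y$ with*
$$\operatorname{rank}Y\le10r\log(2/\delta),\qquad\|Y\|_0\le8rm,\qquad\|Y-L\|^2\le12\delta^2.$$

*(b) There is a matrix $Y$, obtained by setting some entries of $S$ to zero, with*
$$\operatorname{rank}Y\le4\sqrt{rm},\qquad\|Y-L\|^2\le3\delta^2.$$

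*Proof.* Let $\Omega$ be given by Lemma 3.3.

(a) Set $T=L_\Omega$, $\ell=\log(2/\delta)$ and $\nu^2=\delta^2/(r\ell)$. We have $\|T\|\le1$, and the Eckart-Young theorem gives $\sum_{i>r}\sigma_i(T)^2\le2\delta^2$. Using concavity for the first $r$ terms and $\log(1+x)\le x$ for the others,
$$\sum_i\log\left(1+\sigma_i(T)^2/\nu^2\right)\le r\log(1+\ell/\delta^2)+2r\ell\le5r\ell.$$
Lemma 3.4 yields $Y$ supported on $\Omega$, with rank at most $10r\ell$ and $\|T-Y\|^2\le10\delta^2$. Finally, $\|Y-L\|^2=\|Y-T\|^2+\|T-L\|^2$, because the two differences have disjoint supports.

(b) Set $Y=S_\Omega$. Then $\|Y-L\|^2=\|(S-L)_\Omega\|^2+\|L-L_\Omega\|^2\le3\delta^2$. Choose $R=\operatorname{rank}Y$ independent columns $j_1,\dots,j_R$, ordered so that the sets $\Omega_{j_i}$ increase. The first $i$ of them are supported on $\Omega_{j_i}$, so $|\Omega_{j_i}|\ge i$. Hence $R^2/2\le|\Omega|\le8rm$. ∎

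## 4 Interference between the Two Penalties

We now return to problem (1.1). If $\lambda\ge\mu$, the inequality $\|Y\|_{tr}\le\|Y\|_1$ gives $E_{\lambda,\mu}\le2E_{\lambda,0}$. We therefore concentrate on $\lambda\le\mu$.

### 4.1 Safe Weights

**Theorem 4.1.** *Let $\|X\|\le1$, $0<\lambda\le\mu\le1$ and $\Delta=E_{\lambda,0}(X)+E_{0,\mu}(X)$. Then*
$$E_{\lambda\mu,\,\mu}(X)\le65\Delta,\qquad E_{\lambda,\,\sqrt{\lambda\mu}}(X)\le23\Delta.$$

*Proof.* Let $S=P_{\lambda,0}(X)$, $L=P_{0,\mu}(X)$, $m=\|S\|_0$ and $r=\operatorname{rank}L$. Then
$$\Delta=\tfrac12\|X-S\|^2+\lambda\|S\|_1+\tfrac12\|X-L\|^2+\mu\|L\|_{tr}\le1.\tag{4.1}$$
From (4.1) and (2.4) we obtain
$$\|L-S\|^2\le4\Delta,\qquad\sqrt{rm}\le\frac{\Delta}{\lambda\mu}.\tag{4.2}$$

Let $\Omega$ be given by Lemma 3.3 and set $T=L_\Omega$, so that $\|T-L\|^2\le8\Delta$. Apply Lemma 3.4 with $\nu=\mu$. By (2.3) and (2.5), the resulting matrix $Y$ satisfies
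$$\|T-Y\|^2+\mu^2\operatorname{rank}Y\le4E_{0,\mu}(T)\le2\|T-L\|^2+4\mu\|L\|_{tr}\le20\Delta.$$
Since $Y-T$ and $T-L$ have disjoint supports, $\|Y-L\|^2+\mu^2\operatorname{rank}Y\le28\Delta$. Together with (2.6), this gives
$$\mu\|Y\|_{tr}\le\Delta+14\Delta,\qquad\tfrac12\|X-Y\|^2\le\|X-L\|^2+\|L-Y\|^2\le30\Delta.$$
Moreover, $\|Y-S_\Omega\|\le\|Y-T\|+\|L-S\|\le(\sqrt{20}+2)\sqrt\Delta$. Therefore
$$\lambda\mu\|Y\|_1\le\lambda\mu\|S\|_1+\lambda\mu\sqrt{8rm}\,\|Y-S_\Omega\|\le\Delta+19\Delta^{3/2}\le20\Delta.$$
Adding the three bounds proves the first assertion.

For the second, take $Y$ from Theorem 3.5(b). Then $\lambda\|Y\|_1\le\Delta$, $\|Y-L\|^2\le12\Delta$ and $\lambda\mu\operatorname{rank}Y\le4\Delta$. Hence $\frac12\|X-Y\|^2\le14\Delta$. Since $\sqrt{\lambda\mu}\le\mu$, inequality (2.6) gives $\sqrt{\lambda\mu}\,\|Y\|_{tr}\le\Delta+\sqrt{48}\,\Delta\le8\Delta$. The three terms add up to at most $23\Delta$. ∎

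### 4.2 Two Kernels on the Hypercube

For $n=2^N$ and $z=x+iy\in\mathbb C$, define the $n\times n$ matrices
$$F_1(z)=\begin{pmatrix}\cosh z&\sinh z\\\sinh z&\cosh z\end{pmatrix}^{\otimes N},\qquad F_2(z)=\frac1{\sqrt n}\begin{pmatrix}e^z&e^{-z}\\e^{-z}&e^z\end{pmatrix}^{\otimes N}.$$
Both $2\times2$ factors have the orthonormal eigenvectors $(1,\pm1)/\sqrt2$. The eigenvalues of the first are $e^{z},e^{-z}$, and those of the second are $2\cosh z,2\sinh z$. Recall that
$$|\cosh z|^2=\tfrac12(\cosh2x+\cos2y),\qquad|\sinh z|^2=\tfrac12(\cosh2x-\cos2y).$$
With $\varphi(x)=\frac12\log(2\cosh2x)$, we deduce that
$$\|F_1(z)\|=\|F_2(z)\|=e^{N\varphi(x)}\qquad\text{for every }z,\tag{4.3}$$
$$\|F_1(z)\|_{op}=1,\quad\|F_2(z)\|_\infty=n^{-1/2}\qquad\text{if }x=0,\tag{4.4}$$
$$\|F_1(z)\|_\infty=n^{-1}e^{N\varphi(x)},\quad\|F_2(z)\|_{op}=n^{-1/2}e^{N\varphi(x)}\qquad\text{if }y=\pm\tfrac\pi4.\tag{4.5}$$
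In (4.5), all entries of $F_1(z)$ have the same modulus and all singular values of $F_2(z)$ coincide. For $F_1(i\pi/4)$ this is the uniform mixing of the quantum walk on the hypercube, observed by Moore and Russell [13].

Fix $a>0$. Our examples are
$$X_1=e^{-N\varphi(a)}F_1(a),\qquad X_2=e^{-N\varphi(a)}F_2(a).$$
They have unit norm and positive entries, and they are positive definite. Each is a multiple of a Gaussian kernel matrix on $\{-1,1\}^N$. For small $a$, the first kernel is narrow and the second is wide.

Let $\tau(z)=\varphi(a)+\varphi'(a)(z-a)$ be the tangent to $\varphi$ at $a$. Since $\varphi''(x)=2/\cosh^2 2x\le2$,
$$\varphi(x)\le\tau(x)+(x-a)^2\qquad\text{for every }x\in\mathbb R.\tag{4.6}$$
We set
$$\alpha_0=\frac{\tau(0)}{\log2},\qquad h=\frac a2\,e^{-\pi^2/(4a)}.$$
These numbers do not depend on $N$. As $a\to0$, we have $\alpha_0\to\frac12$ and $h\to0$.

The next proposition is the central estimate. As in Hadamard's three lines theorem, we bound an analytic function by different norms on different parts of a boundary. Placing one side of a rectangle at distance $h$ from $a$ costs $h^2$, by (4.6), whereas the gain from (4.5) is linear in $h$.

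**Proposition 4.2.** *For every $Y\in\mathbb R^{n\times n}$,*
$$|\langle X_1,Y\rangle|\le n^{-h^2}\max\left\{\|Y\|,\ n^{-\alpha_0}\|Y\|_{tr},\ n^{-1+3a^2}\|Y\|_1\right\},$$
$$|\langle X_2,Y\rangle|\le n^{-h^2}\max\left\{\|Y\|,\ n^{-1/2-\alpha_0}\|Y\|_1,\ n^{-1/2+3a^2}\|Y\|_{tr}\right\}.$$

*Proof.* Fix $j\in\{1,2\}$ and scale $Y\neq 0$ so that the corresponding maximum equals $1$. The function
$$q(z)=e^{-N\tau(z)}\operatorname{tr}\left(Y^\top F_j(z)\right)$$
is entire, and $q(a)=\langle X_j,Y\rangle$. We may assume $q(a)\ne0$. Then $v=\frac1N\log|q|$ is subharmonic.

Let $w=a+h$ and consider the rectangle $0\le x\le w$, $|y|\le\pi/4$. We bound $v$ on its sides by duality of norms, using the three terms of the maximum in order.

- On $x=w$, (4.3) and (4.6) give $v\le\varphi(w)-\tau(w)\le h^2$.
- On $x=0$, (4.4) gives $|q|\le e^{-N\tau(0)}n^{\alpha_0}=1$, so $v\le0$.
- On $y=\pm\pi/4$, (4.5) and (4.6) give $v\le(x-a)^2-3a^2\log2\le-a^2$, since $h\le a$.

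The harmonic function
$$u(x+iy)=h^2-a^2\sin\left(\frac{\pi x}w\right)\frac{\cosh(\pi y/w)}{\cosh(\pi^2/(4w))}$$
equals $h^2$ on the vertical sides and is at least $-a^2$ on the horizontal sides. By the maximum principle, $v(a)\le u(a)$. Since $h/w\le\frac12$, we have $\sin(\pi a/w)=\sin(\pi h/w)\ge2h/w\ge h/a$. Also $\cosh(\pi^2/(4w))\le e^{\pi^2/(4a)}$. Therefore
$$v(a)\le h^2-ah\,e^{-\pi^2/(4a)}=-h^2,$$
and $|q(a)|\le e^{-Nh^2}\le n^{-h^2}$. ∎

**Corollary 4.3.** *For every $\varepsilon\in(0,\frac1{10})$ there are $a,\gamma>0$ and $\alpha$ with $|\alpha-\frac12|\le\varepsilon$ such that, for every $n=2^N$, each of the following six quantities is at most $n^{-\gamma}$:*
$$E_{n^{-1/2-\varepsilon},\,0}(X_1),\qquad E_{0,\,n^{-\alpha}}(X_1),\qquad\|P_{n^{-1+\varepsilon},\,n^{-\alpha-\gamma}}(X_1)\|,$$
$$E_{n^{-1/2-\alpha},\,0}(X_2),\qquad E_{0,\,n^{-\varepsilon}}(X_2),\qquad\|P_{n^{-1/2-\alpha-\gamma},\,n^{-1/2+\varepsilon}}(X_2)\|.$$

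*Proof.* Choose $a\le\varepsilon/4$ so small that $\alpha=\alpha_0+h^2/2$ is within $\varepsilon$ of $\frac12$. Set $p=h^2/(4a^2)\le1$ and $\gamma=ph^2/4$. Then $\gamma\le h^2/2\le\varepsilon/2$ and $3a^2\le\varepsilon$. The two bounds on $P$ follow from Lemma 2.1 and Proposition 4.2, after replacing each maximum by a sum.

The entries of $X_2$ are the singular values of $X_1$ divided by $\sqrt n$, each repeated $n$ times. The same holds with $X_1$ and $X_2$ interchanged. By (2.3), for every $\mu>0$,
$$E_{\mu/\sqrt n,\,0}(X_2)=E_{0,\mu}(X_1),\qquad E_{\mu/\sqrt n,\,0}(X_1)=E_{0,\mu}(X_2).$$
It remains to bound the two trace norm envelopes.

First, $\|X_2\|_{tr}=\sqrt n\,e^{Na-N\varphi(a)}\le e^{Na}\le n^{\varepsilon/2}$. Taking $Y=X_2$ in (1.1) gives $E_{0,n^{-\varepsilon}}(X_2)\le n^{-\varepsilon/2}$.

Second, by (4.6),
$$\frac1N\log\sum_i\sigma_i(X_1)^{2-p}=2\varphi\left(a-\tfrac{pa}2\right)-(2-p)\varphi(a)\le p\,\tau(0)+\frac{p^2a^2}2.$$
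Hence (2.3) and (2.5) give $E_{0,n^{-\alpha}}(X_1)\le n^{-p\alpha+p\alpha_0+p^2a^2}=n^{-\gamma}$. ∎

### 4.3 Optimality of the Safe Weights

**Theorem 4.4.** *Let $s>1$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds for every sufficiently small $\mu>0$, with $\lambda=\mu^s$.*

*(a) There is a matrix $X$ with $\|X\|=1$ such that*
$$E_{\lambda,0}(X)+E_{0,\mu}(X)\le\mu^c,\tag{4.7}$$
*but $\|P_{\lambda',\mu'}(X)\|\le\mu^c$ whenever $\lambda'\ge\mu^{-\eta}\,\lambda\mu$ and $\mu'\ge\mu^{1+c}$.*

*(b) There is a matrix $X$ with $\|X\|=1$ which satisfies (4.7), but for which $\|P_{\lambda',\mu'}(X)\|\le\mu^c$ whenever $\lambda'\ge\lambda\mu^c$ and $\mu'\ge\mu^{-\eta}\sqrt{\lambda\mu}$.*

*In both cases $X$ is positive semidefinite, has nonnegative entries, and has size polynomial in $1/\mu$.*

*Proof.* We apply Corollary 4.3 with $\varepsilon$ small in terms of $s$ and $\eta$. The symbol $\asymp$ denotes equality up to factors that stay bounded as $\mu\to0$. We use the monotonicity in Lemma 2.1 throughout.

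(a) Choose $\varepsilon$ so that $(\frac12+\varepsilon)/\alpha<s$ and $(\frac12-2\varepsilon)/\alpha>1-\eta$. Let $n$ be the largest power of two with $n^{-\alpha}\ge\mu$, so that $n\asymp\mu^{-1/\alpha}$. Set
$$k=\lfloor n^{-1/2-\varepsilon}/\lambda\rfloor,\qquad X=X_1\otimes K_{k,1}.$$
The first condition on $\varepsilon$ ensures that $k\to\infty$. Since $\lambda\le n^{-1/2-\varepsilon}/k$ and $\mu\le n^{-\alpha}$, Lemma 2.2 bounds the left hand side of (4.7) by $2n^{-\gamma}$. It also gives $\|P_{\lambda_*,\mu_*}(X)\|\le n^{-\gamma}$ for
$$\lambda_*=n^{-1+\varepsilon}/k\asymp\lambda\,\mu^{(1/2-2\varepsilon)/\alpha},\qquad\mu_*=n^{-\alpha-\gamma}\asymp\mu^{1+\gamma/\alpha}.$$
By the second condition on $\varepsilon$, we have $\lambda_*\le\lambda\mu^{1-\eta}$ for small $\mu$. The assertion follows for any $0<c<\gamma/\alpha$.

(b) Let $b=\frac12+\alpha-\varepsilon$, which tends to $1$ as $\varepsilon\to0$. Choose $\varepsilon$ so that
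$$\varepsilon(s-1)<b,\qquad1+\frac{(s-1)(1/2-2\varepsilon)}b>\frac{s+1}2-\eta.$$
Let $n$ be the largest power of two with $n^{-b}\ge\lambda/\mu$, so that $n\asymp\mu^{-(s-1)/b}$. Set
$$l=\lfloor n^{-2\varepsilon}\mu^{-2}\rfloor,\qquad X=X_2\otimes K_{1,l}.$$
The first condition on $\varepsilon$ ensures that $l\to\infty$. Moreover,
$$\mu\le n^{-\varepsilon}/\sqrt l\asymp\mu,\qquad\lambda\le n^{-1/2-\alpha}/\sqrt l\asymp\lambda.$$
Again Lemma 2.2 bounds the left hand side of (4.7) by $2n^{-\gamma}$. It gives $\|P_{\lambda_*,\mu_*}(X)\|\le n^{-\gamma}$ for
$$\lambda_*=n^{-1/2-\alpha-\gamma}/\sqrt l\asymp\lambda n^{-\gamma},\qquad\mu_*=n^{-1/2+\varepsilon}/\sqrt l\asymp\mu\,n^{-1/2+2\varepsilon}.$$
By the second condition on $\varepsilon$, we have $\mu_*\le\mu^{-\eta}\sqrt{\lambda\mu}$ for small $\mu$. The assertion follows for any $0<c<\gamma(s-1)/b$. ∎

Theorems 4.1 and 4.4 describe an abrupt transition. At the safe weights, the joint loss is at most a constant times the separate losses. If the reduced weight is larger by any fixed power of $1/\mu$, almost the entire matrix can be lost while the separate losses tend to zero. In particular, part (a) applies to the original weights $(\lambda,\mu)$. Hence no inequality $E_{\lambda,\mu}\le C(E_{\lambda,0}+E_{0,\mu})$ holds with $C$ subpolynomial in the dimension.

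**Remark 4.5.** A small perturbation makes the minimizer exactly zero. For $X$ as in part (a), let $\tilde X=X-P_{\lambda,\mu}(X)$. Then $\|\tilde X-X\|\le\mu^c$, and $P_{\lambda,\mu}(\tilde X)=0$ by (2.1). Since proximity operators are nonexpansive, each thresholding operator moves $\tilde X$ by $\mathcal O(\mu^{c/2})$, and so does their composition in either order. Thus the decomposition of a proximity operator into a composition, which holds for certain pairs of penalties [18], fails here even approximately.

## 5 Applications

We first consider denoising. Let $\kappa\in(\frac12,1)$ and suppose that we observe
$$M=X+d^{-\kappa}Z\in\mathbb R^{d\times d},$$
where $\|X\|=1$ and $Z$ has independent standard Gaussian entries. The noise has Frobenius norm about $d^{1-\kappa}$, so $M$ itself is inconsistent. We take thresholds of the usual orders,
$$\lambda=6d^{-\kappa}\sqrt{\log d},\qquad\mu=6d^{1/2-\kappa},$$
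and consider the estimators $\hat X_{\theta,\theta'}=P_{\theta\lambda,\theta'\mu}(M)$ with $\theta,\theta'\ge0$ and $\theta+\theta'\ge1$. Up to constants, these are the choices covered by [16, Prop. 1].

**Theorem 5.1.** *For every $\kappa\in(\frac12,1)$ there are $c>0$ and positive semidefinite signals $X\in\mathbb R^{d\times d}$ of unit norm such that, with probability tending to one as $d\to\infty$,*
$$\|\hat X_{1,0}-X\|\le d^{-c},\qquad\|\hat X_{0,1}-X\|\le d^{-c},$$
*whereas $\|\hat X_{\theta,\theta'}\|\le d^{-c}$ simultaneously for all $\theta,\theta'\ge d^{-c}$ with $\theta+\theta'\ge1$.*

*Proof.* With probability tending to one, $\|Z\|_\infty\le3\sqrt{\log d}$ and $\|Z\|_{op}\le3\sqrt d$, by a union bound and [17, Cor. 5.35]. Write $g=g_{\theta\lambda,\theta'\mu}$ and $\hat X=\hat X_{\theta,\theta'}$, where $\theta+\theta'\geq 1$. On this event,
$$|\langle M-X,Y\rangle|\le\tfrac12\min\{\lambda\|Y\|_1,\mu\|Y\|_{tr}\}\le\tfrac12g(Y)\qquad\text{for every }Y.\tag{5.1}$$
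As in [16], comparing the objective at $\hat X$ and at $Y$ gives
$$\tfrac12\|\hat X-X\|^2\le\tfrac12\|Y-X\|^2+\langle M-X,\hat X-Y\rangle+g(Y)-g(\hat X)\le\tfrac12\|Y-X\|^2+\tfrac32g(Y).$$
This yields the first of the two bounds
$$\|\hat X-X\|^2\le3E_{\theta\lambda,\theta'\mu}(X),\qquad\|\hat X\|\le\|P_{\theta\lambda/2,\,\theta'\mu/2}(X)\|.\tag{5.2}$$
For the second, add (5.1) to inequality (2.2) for $X$ with the halved weights, and apply Lemma 2.1 to $M$.

Fix $\omega$ with $1-\kappa<\omega<\min\{\frac12,2-2\kappa\}$. With $\alpha$ as in Corollary 4.3, the number $\xi=(\kappa-\frac12)/\alpha$ tends to $2\kappa-1$ as $\varepsilon\to0$. We can therefore choose $\varepsilon$ so that
$$\xi+\omega<1,\qquad\xi\left(\tfrac12+\varepsilon\right)+\omega<\kappa<\xi(1-\varepsilon)+\omega.\tag{5.3}$$
Let $n\asymp d^\xi$ be the largest power of two with $n^{-\alpha}\ge\mu$, and let $k=\lfloor d^\omega\rfloor$. For large $d$ we have $nk\le d$. Let $X$ be $X_1\otimes K_{k,1}$, padded with zeros to size $d\times d$.

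By (5.3), $\lambda\le n^{-1/2-\varepsilon}/k$ for large $d$. Hence Lemma 2.2 and Corollary 4.3 bound both $E_{\lambda,0}(X)$ and $E_{0,\mu}(X)$ by $n^{-\gamma}$. On the other hand, for small enough $c>0$ and large $d$,
$$\tfrac12d^{-c}\lambda\ge n^{-1+\varepsilon}/k,\qquad\tfrac12d^{-c}\mu\ge n^{-\alpha-\gamma}.$$
Thus $\|P_{\theta\lambda/2,\theta'\mu/2}(X)\|\le n^{-\gamma}$ whenever $\theta,\theta'\ge d^{-c}$. The theorem follows from (5.2), taking also $c<\xi\gamma/2$. ∎

In the positive direction, (5.2) and Theorem 4.1 show that the mixtures $(\theta,\theta')=(\mu,1)$ and $(1,\sqrt{\lambda/\mu})$ are consistent for every sequence of signals whose separate envelopes tend to zero.

Our second application concerns the constrained formulation solved in [1], with the square loss:
$$\min\left\{\tfrac12\|X-Y\|^2+g(Y):\|Y\|_{tr}\le B\right\},\qquad g=\lambda\|\cdot\|_1.\tag{5.4}$$
HCGS replaces $g$ by $g_\beta(Y)=\min_U\{\frac1{2\beta}\|Y-U\|^2+g(U)\}$ and lets $\beta$ decrease. Let $\hat Y$ be the solution of (5.4), and $\hat Y_\beta$ the solution with $g_\beta$ in place of $g$.

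**Corollary 5.2.** *Let $X,\lambda,\mu,c$ be as in Theorem 4.4(a) and let $B=1/\mu$. Then $\|\hat Y\|\le3\mu^{c/2}$, whereas $\|\hat Y_\beta-X\|^2\le6\mu^{c/2}$ for every $\beta\ge\mu^{c/2}$.*

*Proof.* Comparing $\hat Y$ with zero and using (2.2) with weights $(\lambda,\mu^{1+c})$, we obtain
$$\tfrac12\|\hat Y\|^2\le\langle X,\hat Y\rangle-\lambda\|\hat Y\|_1\le\mu^c\|\hat Y\|+\mu^c,$$
which implies the first bound. Let $S,L$ and $\Delta\le\mu^c$ be as in (4.1). Then $L$ is feasible, and $g_\beta(L)\le2\Delta/\beta+\lambda\|S\|_1$ by (4.2). Comparing $\hat Y_\beta$ with $L$ gives $\frac12\|\hat Y_\beta-X\|^2\le\Delta+2\Delta/\beta\le3\mu^{c/2}$. ∎

So the smoothed and exact solutions can differ by almost the whole norm of the data until $\beta$ is polynomially small in the dimension. This is a statement about the smoothed problems, and it is compatible with the convergence rate proved in [1].

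Finally, we show that the exponents in Theorem 3.5 cannot be improved, even if we ask only for a nonvanishing correlation.

**Corollary 5.3.** *Let $s>1$ and $\eta\in(0,1)$. There is $c'>0$ such that the following holds for all large $r$, with $m=r^s$. For each of the classes*
$$\{Y:\operatorname{rank}Y\le r^{1+c'},\ \|Y\|_0\le r^{1-\eta}m\},\qquad\{Y:\operatorname{rank}Y\le r^{-\eta}\sqrt{rm},\ \|Y\|_0\le r^{c'}m\},$$
*there is a matrix $X$ of unit norm such that $|\langle X,Y\rangle|\le r^{-c'}\|Y\|$ throughout the class. Yet $X$ is within $r^{-c'}$ of a matrix of rank at most $r$, and within $r^{-c'}$ of a matrix with at most $m$ nonzero entries.*

*Proof.* Apply Theorem 4.4 with $\eta/2$ in place of $\eta$, $\mu=r^{-1/2}$ and $\lambda=m^{-1/2}$. Use part (a) for the first class and part (b) for the second. By (4.7) and (2.4), the two thresholded matrices have the required rank and sparsity, and they lie within $\sqrt2\,r^{-c/4}$ of $X$.

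Let $c'\le c/2$ and let $Y$ be a member of the class with $\|Y\|=1$. Then $\|Y\|_1\le\sqrt{\|Y\|_0}$ and $\|Y\|_{tr}\le\sqrt{\operatorname{rank}Y}$. In either case, (2.2) at the smallest weights allowed by Theorem 4.4 gives
$$|\langle X,Y\rangle|\le r^{-c/2}+r^{-\eta/4}+r^{-c/4}.$$
Any $0<c'<\frac14\min\{c,\eta\}$ therefore suffices. ∎

## 6 Conclusion

We have shown that the $\ell_1$ and trace norm penalties can jointly erase a matrix which each of them preserves. When one weight is kept, the other becomes safe at $\lambda\mu$ for the $\ell_1$ norm and at $\sqrt{\lambda\mu}$ for the trace norm, and both exponents are optimal. The same argument determines the cost of merging a sparse and a low rank approximation, and shows that mixing the penalties of two consistent estimators can give an inconsistent one.

The lower bounds are asymptotic, and the exponents $c$ produced by the proof are very small. We have not determined the size of the effect in moderate dimensions. Nor have we found the boundary of the safe region when both weights are reduced by substantial powers of $\mu$.

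## References

[1] A. Argyriou, M. Signoretto and J. Suykens. Hybrid conditional gradient - smoothing algorithms with applications to sparse and low rank regularization. arXiv:1404.3591, 2014.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[3] M. W. Berry, S. A. Pulatova and G. W. Stewart. Computing sparse reduced-rank approximations to sparse matrices. *ACM Trans. Math. Software*, 31, 2005.

[4] A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam. Residual based sampling for online low rank approximation. *FOCS*, 2019.

[5] J.-F. Cai, E. J. Candès and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.*, 20, 2010.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

[7] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

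[8] B. Collins. The failure of simultaneous quantum typicality. arXiv:2609.25726, 2026.

[9] L. Drescher and O. Fawzi. On simultaneous min-entropy smoothing. arXiv:1312.7642, 2013.

[10] M. Kliesch, S. J. Szarek and P. Jung. Simultaneous structures in convex signal recovery - revisiting the convex combination of norms. arXiv:1904.07893, 2019.

[11] L. Maligranda. On commutativity of interpolation with intersection. *Rend. Circ. Mat. Palermo (2)*, Suppl. 10:113–118, 1985.

[12] A. Meyerson. Online facility location. *FOCS*, 2001.

[13] C. Moore and A. Russell. Quantum walks on the hypercube. *RANDOM*, 2002.

[14] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, 61, 2015. arXiv:1212.3753.

[15] G. Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific J. Math.*, 155, 1992.

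[16] E. Richard, P.-A. Savalle and N. Vayatis. Estimation of simultaneously sparse and low rank matrices. *ICML*, 2012. arXiv:1206.6474.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[18] Y. Yu. On decomposing the proximal map. *NIPS*, 2013.
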